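\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\res}{res}

\title{On the sharp last-iterate rate of the joint extragradient scheme for misspecified variational inequalities with merely convex learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a monotone variational inequality whose map depends on an unknown vector $\theta^*$, learnt in parallel by projected gradient steps. Ahmadi and Shanbhag showed that a joint extragradient scheme converges when the learning problem is strongly convex and the steplength is reduced according to the initial misspecification. We analyze the same scheme with merely convex learning, the classical steplength range, and a possibly unbounded feasible set. The residual of the last iterate, measured on the true problem, tends to zero however slowly $\theta_k$ approaches $\theta^*$. For every convex learning problem we determine its worst-case value after $K$ steps, up to factors depending only on the normalized steplengths and the dimension of $\theta$. On unbounded sets this value has order $K^{-1/2}(1+\sum_{k<\sqrt K}\|\theta_k-\theta^*\|)$, so only the first $\sqrt K$ learning errors appear. On bounded sets it is ${\cal O}(K^{-1/2}+\|\theta_{\lfloor K/2\rfloor}-\theta^*\|)$, with no dependence on dimension. The sizes of the learning errors do not explain these rates: other parameter sequences with the same errors can produce arbitrarily large residuals. Finally, on bounded sets the scheme solves the nonmonotone coupled problem in $(x,\theta)$ at the rate $K^{-1/3}$, and this exponent is exact.
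\end{abstract}

\section{Introduction}
Convergence theory for equilibrium problems usually treats the problem data as given. In applications, part of the data solves an estimation problem that is itself handled iteratively. If both computations run side by side, every step of the equilibrium solver is taken on a slightly wrong problem. Existing guarantees mostly ask the estimates to improve fast enough that these mistakes have a finite sum. The following problem shows why one would like to avoid this requirement.

\medskip\noindent{\bf Dispatch with an estimated demand:} Consider minimizing a smooth convex cost subject to $Ay\ge b(\theta^*)$ and $y\ge0$, where $\theta^*$ solves a regression problem. The optimality conditions form a monotone complementarity problem on an orthant. The regression need not be strongly convex, so the estimates $\theta_k$ may converge slowly. Meanwhile the constraints $Ay\geq b(\theta_k)$ may be infeasible for every $k$, and the multipliers may drift to infinity. It is then unclear whether the optimality conditions of the true problem are met even asymptotically.

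\medskip
In general, we seek an $x\in X$ such that
\begin{equation}\tag{${\cal V}(\theta^*)$}
(y-x)^TF(x;\theta^*)\ge0\qquad\forall y\in X,
\end{equation}
where $F(\cdot;\theta)$ is monotone and $\theta^*\in\R^m$ solves the convex learning problem
\begin{equation}\tag{${\cal L}$}
\min_{\theta\in\Theta}\ g(\theta).
\end{equation}
With $N_X$ denoting the normal cone, accuracy is measured by the tangent residual
\[
\res(x;\theta)\triangleq\dist\big(0,\,F(x;\theta)+N_X(x)\big).
\]
It dominates the natural residual $\|x-\Pi_X(x-F(x;\theta))\|$. It also controls the gap function, since $F(x;\theta)^T(x-y)\le\res(x;\theta)\|x-y\|$ for $y\in X$.

\subsection{Earlier and related approaches}
\paragraph{Simultaneous learning and computation:} Our starting point is the extragradient theorem of Ahmadi and Shanbhag \cite[Section 3.1]{AS}. It gives convergence, without a rate, when $g$ is strongly convex, $\Theta$ is bounded, and $\tau^{2}<1/(L_{F,x}^2+2L_{F,\theta}\|\theta_0-\theta^*\|)$. Stochastic problems \cite{JS}, regret-based methods \cite{HK} and conic constraints \cite{AAS} have been treated under strongly convex or linearly convergent learning. For saddle problems, M.~M.~Ahmadi and Yazdandoost Hamedani \cite{AH} obtain a gap of ${\cal O}(\log K/K)$, and ${\cal O}(1/\sqrt K)$ for a structured pessimistic model with several learning solutions. The closest recent result on variational inequalities is by Dey et al.~\cite{Dey}. They allow nonlinear misspecified constraints and prove ergodic ${\cal O}(1/K)$ bounds on a relaxed gap, assuming compact sets, Slater's condition and strongly monotone learning. These rates concern other algorithms and other error measures, and they do not bound the residual of the last iterate.

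\paragraph{Last iterates with a known parameter:} When $\theta^*$ is available, the extragradient residual has worst-case order $1/\sqrt K$ \cite{GPDO,GLG,COZ}. The constrained case is due to Cai, Oikonomou and Zheng \cite{COZ}; see also \cite{ULG}. Anchored methods attain $1/K$ \cite{YR}. Our subject is the unmodified scheme.

\paragraph{Perturbed iterations:} Summable errors are covered by quasi-Fej\'er theory \cite{Com}. Residual bounds in terms of error sizes are known for Krasnosel'skii--Mann iterations \cite{BCP}. Feng et al.~\cite{Feng} remove summability for the extragradient method in unconstrained bilinear games with converging payoff matrices, where all the games share an equilibrium. Here the maps are nonlinear, and ${\cal V}(\theta_k)$ may have no solution.

\paragraph{Length of gradient trajectories:} Bounded self-contracted curves have finite length \cite{DDDL}, by an argument going back to Manselli and Pucci. Gradient and proximal gradient sequences with steplength below the inverse Lipschitz constant are self-contracted \cite{GBR,BD}. We use this theory to control the total motion of the learner.

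\subsection{Contributions and outline}
We analyze the following scheme from \cite{AS}.
\begin{algorithm}[{\bf Joint extragradient scheme}]\label{alg}
From $x_0\in X$ and $\theta_0\in\Theta$, compute for $k\ge0$
\begin{align}
z_{k+1}&:=\Pi_X(x_k-\tau F(x_k;\theta_k)),\qquad x_{k+1}:=\Pi_X(x_k-\tau F(z_{k+1};\theta_k)),\tag{Extra}\\
\theta_{k+1}&:=\Pi_\Theta(\theta_k-\gamma\nabla g(\theta_k)).\tag{Learn}
\end{align}
\end{algorithm}
Let $\theta^*=\lim_k\theta_k$; if $({\cal L})$ has several solutions, this is the one the learner selects. Let $e_k=\|\theta_k-\theta^*\|$ and let $X^*$ be the solution set of ${\cal V}(\theta^*)$. Suppose $\dist(x_0,X^*)\le D_0$ and $\diam X\le D$, where $0<D_0\le D$ and $D$ may be infinite. With $L_{F,\theta}$ the Lipschitz constant of $F$ in $\theta$, define
\begin{equation}\label{AB}
A_K\triangleq\frac1{\sqrt K}\Big(\frac{D_0}\tau+L_{F,\theta}\sum_{0\le k<\sqrt K}e_k\Big),\qquad
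B_K\triangleq\min_{0\le j<K}\Big(\frac D{\tau\sqrt{K-j}}+L_{F,\theta}\,e_j\Big).
\end{equation}

\noindent{\bf (i) Convergence and rates with merely convex learning:} Theorem~\ref{thm:main} shows that
\[
\res(x_K;\theta^*)\le C\min\{\Lambda_KA_K,\,B_K\}\longrightarrow0,
\]
where $\Lambda_K$ is bounded both by a constant depending only on $m$ and by $\sqrt{1+\ln K}$. No growth condition on $g$ and no boundedness of $X$ or $\Theta$ is needed, and $\tau$ does not depend on $\theta^*$. The extragradient theorem of \cite{AS} is recovered as a special case.

\smallskip\noindent{\bf (ii) A matching lower bound for every learning problem:} Theorem~\ref{thm:lower} shows that for each $g$, $\theta_0$ and $K$, some problem in at most two variables has $\res(x_K;\theta^*)\ge c\min\{A_K,B_K\}$. The factor $\sqrt{\ln K}$ is necessary when $m$ is unrestricted (Proposition~\ref{prop:more}). Table~\ref{tab} specializes these results.

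\smallskip\noindent{\bf (iii) The coupled problem:} As noted in \cite{AS}, the variational inequality in $(x,\theta)$ with map $(F,\nabla g)$ is generally not monotone. For bounded $X$, its residual along Algorithm~\ref{alg} is ${\cal O}(K^{-1/3})$, uniformly over convex learning problems (Theorem~\ref{thm:joint}). The exponent is exact (Proposition~\ref{prop:more}).

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}\hline
Learning error & Bounded $X$ & Unbounded $X$\\\hline
$\sum_ke_k<\infty$ (includes the setting of \cite{AS}) & $K^{-1/2}$ & $K^{-1/2}$\\\hline
$e_k\asymp1/k$ & $K^{-1/2}$ & $K^{-1/2}\ln K$\\\hline
$e_k\asymp k^{-a}$, $\ 1/2\le a<1$ & $K^{-1/2}$ & $K^{-a/2}$\\\hline
$e_k\asymp k^{-a}$, $\ 0<a<1/2$ & $K^{-a}$ & $K^{-a/2}$\\\hline
\end{tabular}
\caption{Exact worst-case order of $\res(x_K;\theta^*)$ for a fixed learning problem. If $g(\theta)=|\theta|^q$ near $0$, with $q>2$ and a small $\theta_0\neq0$, then $a=1/(q-2)$.}\label{tab}
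\end{table}

Section~\ref{sec:upper} proves the upper bounds, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:end} concludes.

\section{Misspecified variational inequalities with convex learning}\label{sec:upper}
The following assumption is in force throughout.
\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(a)] $\Theta\subseteq\R^m$ is closed and convex. The function $g:\R^m\to\R$ is convex, has a $G_g$-Lipschitz gradient, and attains its minimum over $\Theta$.
\item[(b)] $X\subseteq\R^n$ is closed and convex. For each $\theta\in\Theta$, $F(\cdot;\theta)$ is monotone and $L_{F,x}$-Lipschitz on $X$. For each $x\in X$, $F(x;\cdot)$ is $L_{F,\theta}$-Lipschitz on $\Theta$. The set $X^*$ is nonempty.
\item[(c)] $0<\tau<1/L_{F,x}$ and $0<\gamma<2/G_g$.
\end{enumerate}
\end{assumption}
We write
\[
\ell\triangleq\tau L_{F,x}\in(0,1),\qquad\kappa\triangleq\frac3{\sqrt{1-\ell^2}},\qquad\beta\triangleq\frac2{2-\gamma G_g}>1,\qquad s_k\triangleq\|\theta_{k+1}-\theta_k\|.
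\]
The letters $C$ and $c$ denote positive constants that depend only on $\ell$ and $\beta$. They may change from line to line.

\subsection{The learning trajectory}
A sequence $\{P_k\}$ is \emph{self-contracted} if $\|P_{k+1}-P_i\|\le\|P_k-P_i\|$ whenever $i>k$. We use the following result of \cite[Theorem 3.3]{DDDL}, in the form for sequences given in \cite[Section 2]{BD}.
\begin{lemma}\label{lem:sc}
For every $d$ there is a constant $\Gamma_d\ge1$ such that each bounded self-contracted sequence in $\R^d$ satisfies $\sum_k\|P_{k+1}-P_k\|\le\Gamma_d\diam\{P_k\}$.
\end{lemma}
Set $\Lambda_K\triangleq\min\{\Gamma_{m+1},\sqrt{1+\ln K}\}$. For $\gamma$ near $2/G_g$, the sequence $\{\theta_k\}$ need not be self-contracted \cite{GBR}. We restore this property by adding one coordinate.

\begin{lemma}[{\bf Motion of the learner}]\label{lem:learn}
The sequence $\{\theta_k\}$ converges to a solution $\theta^*$ of $({\cal L})$, and $\{e_k\}$ is nonincreasing. For $0\le j\le k$ and $j<K$,
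\begin{equation}\label{learn}
s_k\le\frac{4\beta e_j}{k-j+1},\qquad\sum_{i=j}^{K-1}s_i\le4\beta\Lambda_Ke_j.
\end{equation}
\end{lemma}
\begin{proof}
Convergence to a minimizer is classical \cite[Chapter 28]{BC}. Let $T\theta=\Pi_\Theta(\theta-\gamma\nabla g(\theta))$. Cocoercivity of $\nabla g$ gives
\[
\|T\theta-T\theta'\|^2\le\|\theta-\theta'\|^2-\tfrac{2\gamma}\beta(\nabla g(\theta)-\nabla g(\theta'))^T(\theta-\theta').
\]
Hence $e_k$ and $s_k$ are nonincreasing, and $b_k\triangleq\gamma(\nabla g(\theta_{k+1})-\nabla g(\theta_k))^T(\theta_{k+1}-\theta_k)$ satisfies $2b_k\le\beta(s_k^2-s_{k+1}^2)$. For $y\in\Theta$, the gradient inequalities at $\theta_{k+1}$ and $\theta_k$, followed by the projection property, give
\[
\gamma(g(\theta_{k+1})-g(y))\le\gamma\nabla g(\theta_k)^T(\theta_{k+1}-y)+b_k\le(\theta_{k+1}-\theta_k)^T(y-\theta_{k+1})+b_k.
\]
Therefore
\begin{equation}\label{three}
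2\gamma(g(\theta_{k+1})-g(y))+\|\theta_{k+1}-y\|^2\le\|\theta_k-y\|^2+\beta(s_k^2-s_{k+1}^2)-s_k^2.
\end{equation}
The descent lemma gives $g(\theta_i)-g(\theta_{i+1})\ge s_i^2/(\beta\gamma)$, so $g(\theta_{k+1})-g(\theta^*)\ge\sum_{i>k}s_i^2/(\beta\gamma)$. Summing \eqref{three} with $y=\theta^*$ over $k\ge j$ and using $s_j\le2e_j$, we obtain
\[
\sum_{i\ge j}\Big(1+\frac{2(i-j)}\beta\Big)s_i^2\le(1+4\beta)e_j^2,\qquad\text{and hence}\qquad\sum_{i\ge j}(i-j+1)s_i^2\le5\beta^2e_j^2.
\]
Since $s_i$ is nonincreasing, the first bound in \eqref{learn} follows. The Cauchy--Schwarz inequality gives the second with $\sqrt{1+\ln K}$ in place of $\Lambda_K$.

Next let $i>k$. Then $g(\theta_i)\le g(\theta_{k+1})$ and
\begin{align*}
\beta(s_k^2-s_{k+1}^2)-s_k^2&\le2\beta s_k(s_k-s_{k+1})-s_k^2\le\beta^2(s_k-s_{k+1})^2\\
&\le\beta^2(s_k-s_i)^2-\beta^2(s_{k+1}-s_i)^2.
\end{align*}
Thus \eqref{three} with $y=\theta_i$ shows that $P_k=(\theta_k,\beta s_k)\in\R^{m+1}$ is self-contracted. Its tail from index $j$ has diameter at most $2e_j+\beta s_j\le4\beta e_j$. Lemma~\ref{lem:sc} completes the proof.
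\end{proof}

\subsection{Extragradient steps with a moving parameter}
In this subsection $\{\theta_k\}$ may be \emph{any} sequence in $\Theta$, and $\theta^*$ any point of $\Theta$ with $X^*\ne\emptyset$. Put
\[
\Phi_k\triangleq\tau F(\cdot;\theta_k),\qquad\eps_k\triangleq\tau L_{F,\theta}e_k,\qquad\delta_k\triangleq\tau L_{F,\theta}s_k,\qquad V_{j,K}\triangleq\sum_{k=j}^{K-1}\delta_k.
\]
Let $p_k=x_k-z_{k+1}$, $d_k=x_k-x_{k+1}$ and $q_k=p_k-d_k=x_{k+1}-z_{k+1}$. The two projections supply the normal vectors
\[
\hat\nu_k\triangleq p_k-\Phi_k(x_k)\in N_X(z_{k+1}),\qquad\nu_{k+1}\triangleq d_k-\Phi_k(z_{k+1})\in N_X(x_{k+1}),
\]
and we set $\nu_0=0$. Finally, define
\[
u_k\triangleq\Phi_k(x_k)+\nu_k,\qquad v_k\triangleq\Phi_k(x_{k+1})+\nu_{k+1},\qquad r_k\triangleq\|u_k\|.
\]
Lipschitz continuity in $\theta$ gives
\begin{equation}\label{basic}
\|u_{k+1}-v_k\|\le\delta_k,\qquad\tau\res(x_k;\theta_k)\le r_k,\qquad\tau\res(x_k;\theta^*)\le r_k+\eps_k.
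\end{equation}
Nonexpansivity of $\Pi_X$ and the identity $x_k=\Pi_X(x_k+\nu_k)$ give $\|q_k\|\le\ell\|p_k\|$ and $\|p_k\|\le r_k$.

Part (i) of the next lemma is the residual monotonicity of \cite{GLG,COZ}, with the remainder terms retained.
\begin{lemma}[{\bf One step}]\label{lem:step}
For all $k\ge0$ the following hold.
\begin{enumerate}
\item[(i)] $\|v_k\|\le r_k$. With $\sigma_k\triangleq(r_k^2-\|v_k\|^2)^{1/2}$, each of $\|q_k\|$, $\|d_k-u_k\|$ and $\|v_k-u_k\|$ is at most $\kappa\sigma_k$.
\item[(ii)] $\|v_k\|\le\|d_k\|/(1-\ell)$.
\item[(iii)] $\|x_{k+1}-x^*\|\le\|x_k-x^*\|+2\eps_k$ for all $x^*\in X^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The normal cone inequalities give $\nu_{k+1}^Td_k\le0$, $\nu_k^Tp_k\ge0$ and $\hat\nu_k^T(d_k-p_k)\ge0$. Together with monotonicity of $\Phi_k$, they yield
\[
(u_k-v_k)^Td_k\ge\nu_k^Td_k\ge(\nu_k-\hat\nu_k)^T(d_k-p_k)=(u_k-p_k)^T(d_k-p_k).
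\]
Expanding squares shows that the outer inequality is equivalent to
\[
r_k^2-\|v_k\|^2\ge\|u_k-p_k\|^2+\|q_k\|^2-\|v_k-d_k\|^2.
\]
Now $\|v_k-d_k\|=\|\Phi_k(x_{k+1})-\Phi_k(z_{k+1})\|\le\ell\|q_k\|$. So the right side is nonnegative, and each of $\|u_k-p_k\|$, $\|p_k-d_k\|$, $\|d_k-v_k\|$ is at most $\kappa\sigma_k/3$.

(ii) We have $\|v_k\|\le\|d_k\|+\|q_k\|$ and $\|q_k\|\le\ell(\|d_k\|+\|q_k\|)$.

(iii) Let $\hat x$ be the result of one extragradient step from $x_k$ with parameter $\theta^*$. Korpelevich's inequality \cite[Lemma 12.1.10]{FP} gives $\|\hat x-x^*\|\le\|x_k-x^*\|$. Two uses of nonexpansivity give $\|\hat x-x_{k+1}\|\le(1+\ell)\eps_k$.
\end{proof}

For a fixed horizon $K$ and $k\le K$, let $\rho_k\triangleq r_k+V_{k,K}$. Then $\rho_k-\rho_{k+1}\ge r_k-\|v_k\|\ge0$, and so $\sigma_k^2\le2r_k(\rho_k-\rho_{k+1})$. Consequently
\begin{equation}\label{diss}
\rho_0\ge\rho_1\ge\dots\ge\rho_K=r_K,\qquad\sum_{k=a}^{K-1}\sigma_k^2\le2\rho_a^2\quad(0\le a\le K).
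\end{equation}

The next lemma is in the spirit of the Landau--Kolmogorov inequality. If the residual stays near $\rho$ for $w$ steps, then at some point the iterates travel almost straight, at speed about $\rho$, for about $\sqrt w$ steps. The lemma does not involve the distance to a solution.

\begin{lemma}[{\bf Short displacements control the residual}]\label{lem:window}
Let $0\le j<K$. Suppose $\|x_{t+h}-x_t\|\le\Delta$ whenever $j\le t<t+h\le K$ and $h\le\sqrt{K-j}$. Then
\[
r_K\le\max\Big\{4V_{j,K},\ \frac{C\Delta}{\sqrt{K-j}}\Big\}.
\]
\end{lemma}
\begin{proof}
Write $V=V_{j,K}$ and assume $r_K>4V$. By \eqref{diss}, the sets
\[
I_l=\{k:\ j<k\le K,\ \ 2^lr_K\le\rho_k<2^{l+1}r_K\},\qquad l\ge0,
\]
partition $\{j+1,\dots,K\}$ into intervals. Fix a nonempty $I_l=\{a,\dots,a+w\}$ and put $\rho=2^lr_K$. Then $V\le\rho/4$, $r_k\ge3\rho/4$ on $I_l$, and $\sum_{k=a}^{a+w-1}\sigma_k^2\le8\rho^2$. We claim that $w+1\le C\Delta^2/\rho^2$.

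Suppose first that $w<(16\kappa)^2$. By \eqref{basic} and Lemma~\ref{lem:step}(ii),
\[
3\rho/4\le r_a\le\|v_{a-1}\|+\delta_{a-1}\le\Delta/(1-\ell)+\rho/4.
\]
So $\rho\le2\Delta/(1-\ell)$ and the claim holds.

Otherwise let $h=\lfloor\sqrt w/(16\kappa)\rfloor$, so that $h\ge\sqrt w/(32\kappa)$. The set $\{a,\dots,a+w-1\}$ contains at least $w/(2h)$ disjoint blocks of $h$ consecutive indices. On one of them, say $\{t,\dots,t+h-1\}$, we have $\sum\sigma_k^2\le16\rho^2h/w$, and hence $\kappa\sum\sigma_k\le4\kappa\rho h/\sqrt w\le\rho/4$. For $k$ in this block, Lemma~\ref{lem:step}(i) gives
\[
\|d_k-u_t\|\le\|d_k-u_k\|+\sum_{i=t}^{k-1}\big(\|v_i-u_i\|+\delta_i\big)\le\rho/4+V\le\rho/2.
\]
Therefore
\[
\Delta\ge\Big\|\sum_{k=t}^{t+h-1}d_k\Big\|\ge h\Big(r_t-\frac\rho2\Big)\ge\frac{\rho\sqrt w}{128\kappa},
\]
and the claim holds again. Summing it over $l$ gives $K-j\le C\Delta^2/r_K^2$.
\end{proof}

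When $X$ is unbounded, we bound $\Delta$ by comparing the trajectory with a time shift of itself. This device is classical for monotone evolution equations \cite{Bre}. The extragradient map need not be nonexpansive, so we must also show that its expansion is controlled by $\sigma_k$. For this we treat $\nu_{k+1}$ as an approximate normal at $z_{k+1}$, as in Monteiro and Svaiter \cite{MS}.

\begin{lemma}[{\bf Comparison with a shifted trajectory}]\label{lem:shift}
Fix $h\ge1$, and let $w_k=x_k-x_{k+h}$ and $\eta_k=V_{k,k+h}$. Then
\[
\|w_{k+1}\|^2\le\|w_k\|^2+2\eta_k\|w_{k+1}\|+\eta_k^2+4\kappa\,(r_k\sigma_k+r_{k+h}\sigma_{k+h}).
\]
\end{lemma}
\begin{proof}
Write $z=z_{k+1}$, drop the index from $p_k,d_k,q_k$, and use primes for the same objects at step $k+h$. We have $\hat\nu_k^Tq\le0$ and $\nu_{k+1}-\hat\nu_k=\Phi_k(x_k)-\Phi_k(z)-q$. So for each $y\in X$,
\[
\nu_{k+1}^T(y-z)\le\nu_{k+1}^Tq\le(\nu_{k+1}-\hat\nu_k)^Tq\le\|p\|\|q\|-\|q\|^2\triangleq\chi.
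\]
Define $\chi'$ likewise. Since $d=\Phi_k(z)+\nu_{k+1}$, $\Phi_k$ is monotone, and $\|\Phi_k(z')-\Phi_{k+h}(z')\|\le\eta_k$, we get
\[
(d-d')^T(z-z')\ge-\eta_k\|z-z'\|-\chi-\chi'.
\]
Also $w_{k+1}=w_k-(d-d')=(z-z')+(q-q')$. Hence
\begin{align*}
\|w_{k+1}\|^2-\|w_k\|^2&=-2(d-d')^T(z-z')-2(d-d')^T(q-q')-\|d-d'\|^2\\
&\le2\eta_k\big(\|w_{k+1}\|+\|q-q'\|\big)+2\chi+2\chi'+\|q-q'\|^2\\
&\le2\eta_k\|w_{k+1}\|+\eta_k^2+(2\chi+4\|q\|^2)+(2\chi'+4\|q'\|^2).
\end{align*}
Finally $2\chi+4\|q\|^2\le4\|p\|\|q\|\le4\kappa r_k\sigma_k$, and similarly at step $k+h$.
\end{proof}

We now combine the two lemmas. Early errors are charged by their size, and later errors only by their variation.

\begin{proposition}[{\bf Arbitrary parameter sequences}]\label{prop:general}
Let $K\ge1$, $H=\lceil\sqrt K\rceil$, $j=\lfloor H/2\rfloor$ and $x^*\in X^*$. Then
\[
r_K\le\frac{CM}{\sqrt K},\qquad\text{where}\quad M\triangleq\|x_0-x^*\|+\sum_{k<2H}\eps_k+HV_{j,K}.
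\]
\end{proposition}
\begin{proof}
Note that $j<H\le K$. By Lemma~\ref{lem:step}(iii), any two of $x_0,\dots,x_{2H}$ are within distance $4M$. Lemma~\ref{lem:window} with horizon $H$, together with $V_{j,K}\le M/H$, therefore gives
\[
\rho_H=r_H+V_{H,K}\le CM/\sqrt H.
\]
By \eqref{diss} and the Cauchy--Schwarz inequality,
\begin{equation}\label{expansion}
\sum_{k=H}^{K-1}r_k\sigma_k\le\sqrt{2K}\,\rho_H^2\le CM^2.
\end{equation}
Fix $1\le h\le H$ and let $W=\max_{0\le t\le K-h}\|w_t\|$. For $t\le H$ we have $\|w_t\|\le4M$. For $H<t\le K-h$, sum Lemma~\ref{lem:shift} over $k=H,\dots,t-1$. In this sum $\sum\eta_k\le hV_{j,K}\le M$, and \eqref{expansion} bounds both sums involving $\sigma$. Thus
\[
W^2\le16M^2+2MW+M^2+CM^2,
\]
so $W\le CM$. Now apply Lemma~\ref{lem:window} with horizon $K$ and $\Delta=CM$, noting that $K-j\ge K/2$.
\end{proof}

\subsection{Convergence and rate statements}
We return to the sequence generated by (Learn).

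\begin{theorem}[{\bf Joint extragradient scheme with convex learning}]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\{x_k,\theta_k\}$ be generated by Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] For every $K\ge1$, with $A_K$ and $B_K$ as in \eqref{AB},
\[
\res(x_K;\theta^*)\le C\min\{\Lambda_KA_K,\,B_K\}.
\]
\item[(ii)] $\res(x_K;\theta^*)\to0$, and every limit point of $\{x_k\}$ lies in $X^*$.
\item[(iii)] If $\sum_ke_k<\infty$, in particular if $g$ is strongly convex, then $\{x_k\}$ converges to a point of $X^*$ and $\res(x_K;\theta^*)={\cal O}(1/\sqrt K)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $H,j,M$ from Proposition~\ref{prop:general}, with $x^*$ nearest to $x_0$. Let $S=\sum_{k<H}\eps_k$, so that $\tau A_K=(D_0+S)/\sqrt K$. Since $\eps_k$ is nonincreasing, $\sum_{k<2H}\eps_k\le2S$ and $\eps_K\le\eps_j\le2S/H$. Lemma~\ref{lem:learn} gives $HV_{j,K}\le8\beta\Lambda_KS$. Thus $M\le C\Lambda_K(D_0+S)$, and Proposition~\ref{prop:general} with \eqref{basic} gives the bound $C\Lambda_KA_K$.

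Next let $D<\infty$ and take any $0\le j<K$. Put $N=K-j$ and $j'=j+\lfloor N/2\rfloor$. The first bound in \eqref{learn} gives
\[
V_{j',K}\le\lceil N/2\rceil\frac{4\beta\eps_j}{\lfloor N/2\rfloor+1}\le4\beta\eps_j.
\]
Lemma~\ref{lem:window} on $[j',K]$ with $\Delta=D$ yields $r_K+\eps_K\le C(D/\sqrt N+\eps_j)$. Minimizing over $j$ gives the bound $CB_K$.

(ii) Since $e_k\to0$, we have $A_K\to0$, while $\Lambda_K\le\Gamma_{m+1}$. The natural residual is continuous and dominated by $\res$, so it vanishes at every limit point.

(iii) The rate follows from (i). By Lemma~\ref{lem:step}(iii), $\|x_k-x^*\|$ converges for every $x^*\in X^*$. So $\{x_k\}$ has a limit point, which lies in $X^*$ by (ii) and must be the limit. If $g$ is strongly convex, then $e_k$ decays geometrically.
\end{proof}

\noindent{\bf Remark:} For bounded $X$, the choice $j=\lfloor K/2\rfloor$ gives
\[
\res(x_K;\theta^*)\le C\Big(\frac D{\tau\sqrt K}+L_{F,\theta}\|\theta_{\lfloor K/2\rfloor}-\theta^*\|\Big).
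\]
Up to a constant, this is the guarantee of a sequential method that knows $K$, learns for $K/2$ steps, and then solves with a frozen parameter. The joint scheme meets it at every $K$. Moreover, by Proposition~\ref{prop:general}, part (ii) holds for any learner with $\theta_k\to\theta^*$ and $\sum_ks_k<\infty$.

\medskip
Convex learning can be arbitrarily slow, so $\res(x_K;\theta^*)$ has no rate that is uniform in $g$. The residual of the coupled problem does have one.

\begin{theorem}[{\bf Rate for the coupled problem}]\label{thm:joint}
Let Assumption~\ref{ass} hold with $D<\infty$. For every $K\ge1$,
\begin{align*}
\res(x_K;\theta_K)&\le C\Big(\frac D{\tau\sqrt K}+\Big(\frac{D^2L_{F,\theta}e_0}{\tau^2K}\Big)^{1/3}+\frac{L_{F,\theta}e_0}K\Big),\\
\dist\big(0,\nabla g(\theta_K)+N_\Theta(\theta_K)\big)&\le\frac{12\beta e_0}{\gamma K}.
\end{align*}
\end{theorem}
\begin{proof}
By \eqref{learn}, $\delta_k\le\delta\triangleq8\beta\eps_0/K$ for $k\ge\lfloor K/2\rfloor$. Lemma~\ref{lem:window} gives $r_K\le C(D/\sqrt N+N\delta)$ for $1\le N\le\lceil K/2\rceil$. Take $N=\min\{\lceil K/2\rceil,\lceil(D/\delta)^{2/3}\rceil\}$, reading $D/0$ as $\infty$. This gives $r_K\le C(D/\sqrt K+(D^2\delta)^{1/3}+\delta)$, which is the first claim.

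For the second, $(\theta_{K-1}-\theta_K)/\gamma-\nabla g(\theta_{K-1})\in N_\Theta(\theta_K)$. So the distance is at most $(1/\gamma+G_g)s_{K-1}\le3s_{K-1}/\gamma$, and \eqref{learn} applies.
\end{proof}

\section{Tightness of the rate statements}\label{sec:lower}
Our examples are forced rotations. Unforced rotations give the known lower bound without learning \cite{GPDO}. As usual in worst-case analysis, the instance may depend on $K$.

Identify $\R^2$ with $\mathbb C$. Unless stated otherwise, $X=\{|x|\le D/2\}$, which is the whole plane if $D=\infty$. For $0\le\omega\le\ell$ and $f\in\mathbb C$, the map $\tau F(x)=\ii\omega x-f$ is monotone and $\ell$-Lipschitz. When the projections are inactive, (Extra) reads
\begin{equation}\label{rot}
z_{k+1}=(1-\ii\omega)x_k+f,\qquad x_{k+1}=\mu x_k+(1-\ii\omega)f,\qquad\mu\triangleq1-\omega^2-\ii\omega.
\end{equation}
Here $1-\mu=\ii\omega(1-\ii\omega)$, $|1-\mu|\le2\omega$ and $1-\omega^2\le|\mu|^2\le1$. If $\omega\le1/(2\sqrt K)$, then $|\mu|^K\ge1/2$, and $\varphi\triangleq-\arg\mu$ lies in $[\omega,2\omega]$. We write $\zeta=\mu/|\mu|$ and $\eps(\theta)=\tau L_{F,\theta}\|\theta-\theta^*\|$. In every example $x_K$ is interior to $X$, so its residual is the modulus of $F$.

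\subsection{A lower bound for every learning problem}
\begin{theorem}[{\bf Matching lower bound}]\label{thm:lower}
Fix $g$, $\Theta$, $\theta_0$, the Lipschitz constants and the steplengths as in Assumption~\ref{ass}(a),(c). Fix also $0<D_0\le D\le\infty$ with $D_0$ finite, and $K\ge1$. There exist $X\subseteq\R^n$ with $n\le2$, a map $F$ that is affine in $x$, and $x_0\in X$ such that Assumption~\ref{ass}(b) holds, $\diam X\le D$, $\dist(x_0,X^*)\le D_0$, and
\[
\res(x_K;\theta^*)\ge c\min\{A_K,B_K\}.
\]
\end{theorem}
\begin{proof}
Let $H=\lceil\sqrt K\rceil$, $S=\sum_{k<H}\eps_k$ and $b=\tau B_K$.

\emph{Step 1: the initial distance.} Take $f=0$, $\omega=\ell/(2\sqrt K)$ and $x_0=D_0/4$. The projections are inactive, and $\tau\res(x_K;\theta^*)=\omega|x_K|\ge\ell D_0/(16\sqrt K)$.

\emph{Step 2: the early errors.} Suppose $S>0$. Let $t_j=\eps_j-\eps_{j+1}$ for $0\le j<K-1$, and $t_{K-1}=\eps_{K-1}$. Then $t_j\ge0$ and $S=\sum_jt_j\min\{j+1,H\}$.

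For $y>0$ we have $y^{-1}\int_y^{2y}|\sin t|\,dt\ge c\min\{1,y\}$. Indeed, the left side divided by $\min\{1,y\}$ is continuous and positive, with limits $3/2$ at $0$ and $2/\pi$ at $\infty$. Averaging over $\varphi\in[\ell/(4H),\ell/(2H)]$ therefore gives a $\varphi$ in this interval with
\begin{equation}\label{avg}
\sum_jt_j|\sin((j+1)\varphi)|\ge cS/H.
\end{equation}
By continuity, $\varphi=-\arg\mu$ for some $\omega\in[\ell/(8H),\ell/(2H)]$.

Choose unit complex numbers $\xi_j$ such that $\xi_j\mu^{K-1-j}(1-\mu^{j+1})$ is real and nonnegative. Let $\psi:[0,\infty)\to\mathbb C$ be continuous, with $\psi(0)=0$, derivative $\xi_j$ on $(\eps_j-t_j,\eps_j)$, and derivative zero beyond $\eps_0$. Then $\psi$ is $1$-Lipschitz. Set
\[
\tau F(x;\theta)=\ii\omega x-\alpha\psi(\eps(\theta)),\qquad\alpha=\min\Big\{1,\frac{\ell D}{66S}\Big\},\qquad x_0=0\in X^*.
\]
For $k<K$ we have $\psi(\eps_k)=\sum_{j\ge k}\xi_jt_j$. Summing geometric series in \eqref{rot} gives, for $k\le K$,
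\[
\ii\omega x_k=\alpha\sum_j\xi_jt_j\,\mu^{k-n_j}(1-\mu^{n_j}),\qquad n_j=\min\{j+1,k\}.
\]
Since $|1-\mu^{n_j}|\le2\min\{j+1,H\}/H$, we get $|x_k|\le2\alpha S/(\omega H)\le16\alpha S/\ell$, and then $|z_{k+1}|\le33\alpha S/\ell\le D/2$. So the projections are indeed inactive. At $k=K$ all terms are nonnegative, and $|1-\mu^{j+1}|\ge|\mu|^{j+1}|\sin((j+1)\varphi)|$. By \eqref{avg},
\[
\tau\res(x_K;\theta^*)=\omega|x_K|\ge c\alpha S/H\ge c\min\{S,D\}/\sqrt K.
\]

The better of Steps 1 and 2 gives $\tau\res(x_K;\theta^*)\ge c\min\{D_0+S,D\}/\sqrt K$. This proves the theorem if $D=\infty$ or $b\le4D/\sqrt K$.

\emph{Step 3: the late errors.} Suppose $D<\infty$ and $b>4D/\sqrt K$. By the definition of $b$,
\begin{equation}\label{bdef}
\eps_j\ge b-D/\sqrt{K-j}\qquad(0\le j<K).
\end{equation}
If $b\ge2D$, then $\eps_{K-1}\ge b/2$. Take $X=[0,D_0]$, $x_0=D_0/2$ and $\tau F(x;\theta)=(b/2-\eps(\theta))_+$. Then $x_K=x_0$ and $\tau\res(x_K;\theta^*)=b/2$.

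If $b<2D$, put $\rho=b/4$. By \eqref{bdef}, $\eps_j\ge2\rho$ for $j\le K/2$. Hence $P\triangleq\sum_{k<K}(\eps_k-\rho)_+\ge\rho K/2\ge D/2$. On the disc, set
\[
\tau F(x;\theta)=\ii\,\frac\ell D\,(\rho-\eps(\theta))_+\,x-\frac D{4P}\,(\eps(\theta)-\rho)_+,\qquad x_0=0\in X^*.
\]
This map is monotone and $\ell$-Lipschitz in $x$, and $1$-Lipschitz in $\eps(\theta)$. During the initial steps $k<K$ with $\eps_k\ge\rho$, the iterate moves along the real axis from $0$ to $D/4$. By \eqref{bdef}, at most $D^2/(9\rho^2)$ steps remain. Each has the form \eqref{rot} with $f=0$ and $\omega\le\rho/D$, and its projections are inactive. Thus $|x_K|^2\ge\frac89(D/4)^2$, and
\[
\tau\res(x_K;\theta^*)=\ell\rho|x_K|/D\ge\ell b/20.\qedhere
\]
\end{proof}

\noindent{\bf Remark:} Theorem~\ref{thm:main} cannot be deduced from the error sizes $e_k$ alone. Take $X=\Theta=\mathbb C$, $x_0=\theta^*=0$, $\omega=\ell/(2\sqrt K)$ and $\tau F(x;\theta)=\ii\omega x-\tau L_{F,\theta}\theta$. Feed (Extra) with the sequence $e_k\zeta^k$, whose errors are exactly $e_k$. All forcing terms in \eqref{rot} then arrive in phase, so
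\[
\res(x_K;\theta^*)\ge\frac{\ell L_{F,\theta}}{4\sqrt K}\sum_{k<K}e_k.
\]
For $e_k\asymp k^{-a}$ with $a<1$, this has order $K^{1/2-a}$, which is unbounded when $a<1/2$. A gradient learner with the same errors gives ${\cal O}(K^{-a/2})$.

\medskip\noindent{\bf Remark:} The summability condition in Theorem~\ref{thm:main}(iii) is exact, which is why we work with the residual. Suppose $\sum_k\eps_k=\infty$. Starting from $a_0=\eps_0$, monotone convergence lets us choose $0<a_{l+1}<a_l/2$ with $\sum_k(\min\{a_l-\eps_k,\eps_k-a_{l+1}\})_+\ge2$. Let $\psi(t)=(-1)^l\min\{a_l-t,t-a_{l+1}\}$ on $[a_{l+1},a_l]$, and $\psi=0$ elsewhere. For $X=[-1,1]$ and $\tau F(x;\theta)=\psi(\eps(\theta))$, the iterates visit both endpoints infinitely often.

\subsection{The dimension factor and the coupled problem}
\begin{proposition}[{\bf Sharpness of $\sqrt{\ln K}$ and of $K^{-1/3}$}]\label{prop:more}
Fix the Lipschitz constants, the steplengths and $e_0>0$.
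\begin{enumerate}
\item[(i)] For all large $K$ there is an instance with $X=\R^2$, $m=\lceil\log_2K\rceil+1$ and $x_0\in X^*$ such that $\res(x_K;\theta^*)\ge cL_{F,\theta}e_0\sqrt{\ln K}$.
\item[(ii)] Fix $0<D<\infty$. For all large $K$ there is an instance with $\diam X=D$, $n=2$ and $m=1$ such that $\res(x_K;\theta_K)\ge c\,(D^2L_{F,\theta}e_0/(\tau^2K))^{1/3}$.
\end{enumerate}
\end{proposition}
In (i), $D_0$ may be taken so small that $A_K\le3L_{F,\theta}e_0$. Hence $\Lambda_K$ cannot be replaced by a factor $o(\sqrt{\ln K})$ that is independent of $m$.
\begin{proof}
Let $\lambda=\gamma G_g/4$, which lies in $(0,1/2)$ and depends only on $\beta$. In both parts $\Theta=\R^m$ and $\theta^*=0$.

(i) Take $g(\theta)=\frac{G_g}8\sum_{l=0}^{m-1}2^{-l}[\theta]_l^2$ and $[\theta_0]_l=e_0/\sqrt m$. Then $[\theta_k]_l=(1-\lambda2^{-l})^ke_0/\sqrt m$. For $0\le k'<k''\le K$, the coordinate with $k''\le2^l<2k''$ stays above $e_0/(2\sqrt m)$ until time $k''$. It follows that
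\begin{equation}\label{sep}
\|\theta_{k''}-\theta_{k'}\|\ge\frac{\lambda e_0(k''-k')}{4k''\sqrt m},\qquad\|\theta_{k''}\|\ge\frac{e_0}{2\sqrt m}.
\end{equation}
Let $\omega=\ell/(2\sqrt K)$, and put $h_k=\cos((K-1-k)\varphi)$ for $0\le k<K$. Define
\[
Z=\{0\}\cup\{\theta_k:h_k\le0\},\qquad\tau F(x;\theta)=\ii\omega x-\tau L_{F,\theta}\dist(\theta,Z),\qquad x_0=0.
\]
Taking the real part of $x_K/(1-\ii\omega)$ in \eqref{rot} gives
\[
\res(x_K;\theta^*)\ge\omega L_{F,\theta}\sum_{k<K}|\mu|^{K-1-k}h_k\dist(\theta_k,Z),
\]
and every term is nonnegative. Let $J=\{k:\sqrt K\le k<K,\ h_k\ge1/2\}$. If $k\in J$ and $h_{k'}\le0$, then $|k-k'|\ge1/(2\varphi)\ge\sqrt K/2$, and so $|k-k'|/\max\{k,k'\}\ge\sqrt K/(3k)$. By \eqref{sep}, $\dist(\theta_k,Z)\ge ce_0\sqrt K/(k\sqrt m)$ for $k\in J$.

Every run of $\lceil4\pi/\varphi\rceil$ consecutive integers in $[\sqrt K,K)$ contains at least $1/\varphi$ elements of $J$. Since $1/\varphi\le2\sqrt K/\ell$, we get $\sum_{k\in J}1/k\ge c\ln K$ for large $K$. Thus $\res(x_K;\theta^*)\ge cL_{F,\theta}e_0\ln K/\sqrt m$, as required.

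(ii) Take $g(\theta)=G_g\theta^2/(8K)$ and $\theta_0=e_0$. Then $\theta_k=(1-\lambda/K)^ke_0$ is decreasing, and $\delta_k\ge\delta\triangleq\lambda\eps_0/(2K)$ for $k<K$. Let $\omega=(\delta/D)^{1/3}$, which is at most $\ell/2$ for large $K$. For $0\le k\le K$, put
\[
y_k=\frac D4\zeta^k,\qquad f_k=\frac{(\zeta-\mu)y_k}{1-\ii\omega}.
\]
Since $|\zeta-\mu|\le\omega^2$ and $|1-\zeta|\le3\omega$, we have $|f_k|\le\omega^2D/4$ and $|f_{k+1}-f_k|\le\omega^3D\le\delta_k$. So the piecewise linear function with $f(\theta_k)=f_k$, extended by constants outside $[\theta_K,\theta_0]$, is $\tau L_{F,\theta}$-Lipschitz.

Set $\tau F(x;\theta)=\ii\omega x-f(\theta)$ on the disc, and $x_0=y_0$. By induction in \eqref{rot}, $|z_{k+1}|<D/2$ and $x_{k+1}=y_{k+1}$ for $k<K$. Hence
\[
\tau\res(x_K;\theta_K)\ge(\omega-\omega^2)D/4\ge(D^2\delta)^{1/3}/8.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:end}
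The joint extragradient scheme drives the residual of the true problem to zero for every smooth convex learning problem, with its classical steplength and on any closed convex set. The analysis rests on two facts. The residual is governed by displacements over about $\sqrt K$ steps, and those displacements respond to how far the learner moves, which convexity limits. For each learning problem, the resulting worst-case order is exactly $\min\{A_K,B_K\}$.

Our lower bounds concern this scheme, not all first-order methods. Our upper bounds use monotonicity at every $\theta$ and a Lipschitz constant in $\theta$ that is uniform over $X$. The latter covers misspecified right-hand sides, but generally not misspecified constraint matrices with unbounded multipliers. Two questions remain. What is the sharp rate in that setting? And does the residual still vanish on unbounded sets when $\theta^*$ is learnt from a merely monotone variational inequality, to which Lemma~\ref{lem:learn} does not apply?

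\end{document}
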